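\documentclass[a4paper,DIV=11,abstracton]{scrartcl}

\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\jp}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\exampleSymbol}{\hfill$\triangle$}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

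\begin{document}

\title{Sharp rates for Gaussian kernel approximations \\ of atomic and molecular eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods for the Schrödinger operator typically represent an eigenfunction by $M$ translates of one Gaussian. We determine, up to a factor $M^{o(1)}$, the smallest squared $H^1$ error of such an expansion when its centers, coefficients, and common bandwidth are chosen optimally. For an exponentially decaying bound state of an $N$-electron molecule that is nonzero at some point where exactly two particles meet, this error is $M^{-2+o(1)}$ if $N=1$ and $M^{-1+o(1)}$ for each fixed $N\ge2$. Every fixed bandwidth gives $M^{-1+o(1)}$. The exponent thus escapes the curse of dimensionality, and for two or more electrons no tuning of the bandwidth can improve it. If the coefficients are polynomially bounded, however, the error is at least $M^{-1/N-o(1)}$. For hydrogen, we also find the exponents of the excited states of given angular momentum, both for the Schrödinger operator and for the associated Kolmogorov backward operator.
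\end{abstract}

\section{Introduction}

Eigenfunctions of differential operators can be computed from point clouds with the aid of reproducing kernels. Klus, Nüske, and Hamzi \cite{KNH20} developed such a method, called kernel gEDMD, for the Koopman generator and the Schrödinger operator. Whichever of its two matrix eigenvalue problems is solved, the output is a function
\begin{equation}\label{eq:expansion}
 f=\sum_{m=1}^M u_m\,k_\vs(x_m,\cdot),\qquad k_\vs(x,x')=\exp\Big(-\frac{|x-x'|^2}{2\vs^2}\Big),
\end{equation}
provided that the Gaussian kernel is used. The method is tested in \cite{KNH20} on the hydrogen atom, both directly and after a transformation to a drift-diffusion process, and it is put forward for high-dimensional problems. Error estimates and the selection of the bandwidth $\vs$ are left for future work. We ask how accurate \eqref{eq:expansion} can be for an atom or a molecule if the points, the coefficients, and the bandwidth are all chosen in the best possible way. The answer limits every improvement of the method that retains this form, including adaptive sampling, regularization, and hyperparameter tuning.

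Much is known when each Gaussian may have its own width. The hydrogen energy then converges root-exponentially \cite{Kut94}, and there is a general nonlinear approximation theory \cite{HR10}, with sharp results on the line \cite{Dar26}. Anisotropic Gaussians were analyzed for many electrons in \cite{SY17}. None of these results applies to a single kernel. For a fixed width, constructions based on Hermite expansions use of the order of $R^{2d}$ translates to resolve frequencies up to $R$ in $\R^d$, see \cite{Mha04}. Erdélyi's Bernstein inequality \cite{Erd06} shows that $R^2$ translates are necessary on the line, and collinear clusters were recently used to disprove related inequalities in higher dimensions \cite{Bern26}. Rates for electronic wavefunctions that do not depend on the number of electrons are known for other classes of trial functions, as consequences of mixed regularity \cite{Yse10} and of Barron regularity \cite{Yse25}. For \eqref{eq:expansion} with free real centers, we know of no earlier dimension-independent rate for these wavefunctions, and of no lower bound even for hydrogen.

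Our proofs build on several existing ideas. Lower bounds for Gaussian mixtures were derived from low-rank approximations of moment matrices in \cite{MWY24}. Ranks are also used to count coalescing centers in \cite{FZ26} and coherent states in \cite{VS14}. Our centers lie on a real arc of a complex curve that behaves like a space-filling curve. This is inspired by the analytic Peano curves of Salem and Zygmund \cite{SZ45} and by Dyn'kin's interpolation on porous sets \cite{Dyn79}, although we use neither theorem.

The results concern exponentially decaying bound states of $N$ electrons that are nonzero at some point where exactly two particles meet. Errors are squared $H^1$ norms, and all constants may depend on the state and hence on $N$.
\begin{itemize}[itemsep=0ex, topsep=0.5ex]
\item For every $N$ and every fixed bandwidth, the best error is $M^{-1+o(1)}$.
\item Optimizing the bandwidth doubles the exponent for one electron and leaves it unchanged for two or more.
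\item With polynomially bounded coefficients, the error is at least $M^{-1/N-o(1)}$. The optimal rates therefore require severe cancellation.
\item For hydrogen, the drift-diffusion formulation of \cite{KNH20} raises the optimal exponent of the excited $s$ states from $2$ to $14/3$. It does not change the exponent for positive angular momentum.
\end{itemize}
The upper bounds are existence results for specially placed centers. We do not claim that the collocation algorithm of \cite{KNH20} attains them.

Section~\ref{sec:Setting} fixes the setting. The main theorem and the estimates behind it are presented in Section~\ref{sec:Rates}. Section~\ref{sec:Applications} treats ground state energies and the hydrogen atom, and Section~\ref{sec:Conclusion} lists open problems. The longer proofs are collected in Appendix~\ref{sec:Proofs}.

\section{Coulomb systems and Gaussian kernel expansions}
\label{sec:Setting}

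We write $\widehat u(\xi)=\int u(x)e^{-i\xi\cdot x}\,\mathrm{d}x$ and $\jp{\xi}=(1+|\xi|^2)^{1/2}$. The dot product on $\C^d$ is bilinear. Positive constants $c$ and $C$ may change from line to line and never depend on $M$. Table~\ref{tab:Notation} lists the recurring symbols.

\begin{table}[tb]
\centering
\caption{Frequently used symbols.}
\begin{tabular}{ll}
\hline
$N$, $d=3N$ & number of electrons and dimension \\
$M$, $\vs$ & number of centers and bandwidth \\
$\Sigma_M^\vs$ & set of all expansions \eqref{eq:expansion} \\
$\E(M,\vs)$ & best squared error over $\Sigma_M^\vs$ \\
$\beta$, $p=(2\beta+1)/3$ & order of a cusp and associated exponent \\
$e_\xi$ & wave packet $e^{i\xi\cdot x-|x|^2/2}$ \\
\hline
\end{tabular}
\label{tab:Notation}
\end{table}

\subsection{The Schrödinger operator}

Given distinct nuclei $y_1,\dots,y_J\in\R^3$ with charges $Z_j>0$ and $x=(\mathbf r_1,\dots,\mathbf r_N)\in\R^d$, let
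\begin{equation}\label{eq:H}
 \mathcal H=-\frac12\Delta+W,\qquad
 W(x)=-\sum_{i,j}\frac{Z_j}{|\mathbf r_i-y_j|}+\sum_{i<l}\frac1{|\mathbf r_i-\mathbf r_l|}.
\end{equation}
A \emph{bound state} is a real function $0\ne\psi\in H^2(\R^d)$ with $\mathcal H\psi=E\psi$ and $e^{c|x|}\psi\in H^1$ for some $c>0$. The decay is automatic for eigenvalues below the essential spectrum \cite[Section XIII.11]{RS78}. A \emph{simple coalescence point} is a point at which exactly one denominator in \eqref{eq:H} vanishes. Centered at such a point, we use orthonormal coordinates $(x',x'')\in\R^3\times\R^{d-3}$ with $x'=\mathbf r_i-y_j$ or $x'=(\mathbf r_i-\mathbf r_l)/\sqrt2$.

\begin{theorem}[{\cite[Theorems 1.1 and 1.4, Remark 1.6]{FHHS09}}]\label{thm:FHHS}
Near a simple coalescence point, every bound state has the form $\psi=a+|x'|\,b$ with real analytic functions $a$ and $b$.
\end{theorem}

Comparing the coefficients of $1/|x'|$ in the eigenvalue equation gives Kato's cusp condition: on $\{x'=0\}$, we have $b=-Z_j\psi$ or $b=\psi/\sqrt2$, respectively.

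\subsection{Kernel expansions}

Let $\Sigma_M^\vs$ be the set of functions \eqref{eq:expansion} with arbitrary $x_m\in\R^d$ and $u_m\in\R$. For a weight with $c\,e^{-C|x|}\le w\le C$ and a real function $\varphi$ with $\norm{\varphi}_w<\infty$, we define
\[
 \E(M,\vs)=\inf_{f\in\Sigma_M^\vs}\norm{\varphi-f}_w^2,\qquad
 \norm{v}_w^2=\int\big(|v|^2+|\nabla v|^2\big)\,w\,\mathrm{d}x.
\]
For a bound state, we take $\varphi=\psi$ and $w=1$. Other weights are needed for the Kolmogorov backward operator. Since the centers are real, complex coefficients can always be replaced by their real parts.

\subsection{Functions with a cusp}

\begin{definition}
A function $\varphi$ has a \emph{cusp of order} $\beta\in\{1,2,\dots\}$ at a point if, in orthonormal coordinates $(x',x'')\in\R^3\times\R^{d-3}$ centered there, we locally have $\varphi=a+|x'|\,b$, where $a$ and $b$ are smooth, $b=O(|x'|^{\beta-1})$, and $b(x',0)$ is not $O(|x'|^{\beta})$. We then set $p=(2\beta+1)/3$.
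\end{definition}

A bound state thus has a cusp of order one, with $p=1$, at each simple coalescence point where it is nonzero. The following facts are standard.

\begin{lemma}\label{lem:Fourier}
Let $b\in C_c^\infty(\R^3)$ satisfy $b=O(|x|^{\beta-1})$, and let $b^\circ$ be its Taylor polynomial of degree $\beta-1$ at zero. Then
\[
 |\widehat{|x|b}\,(\xi)|\le C\jp{\xi}^{-3-\beta},\qquad
 |\widehat{|x|b}\,(\xi)-H(\xi)|\le C|\xi|^{-4-\beta}\quad\text{for }|\xi|\ge1,
\]
where $H=b^\circ(i\nabla)(-8\pi|\xi|^{-4})$ is homogeneous of degree $-3-\beta$ and does not vanish identically on $\R^3\setminus\{0\}$ unless $b^\circ=0$. For supports in a fixed ball, $C$ is at most a fixed multiple of a $C^k$ norm of $b$, with $k$ depending only on $\beta$.
\end{lemma}

\begin{proof}
We have $|\partial^\alpha(|x|b)|\le C_\alpha|x|^{\beta-|\alpha|}$. Splitting the integral smoothly at $|x|=1/|\xi|$ and integrating by parts $\beta+4$ times in the outer region proves the first bound. Let $\theta$ be a cutoff that equals one near zero. Away from the origin, $H$ is the transform of $|x|b^\circ$, and it differs from that of $\theta|x|b^\circ$ by a rapidly decreasing function. The second bound follows from the first, applied to $b-\theta b^\circ$. If $H$ vanishes, then $|x|b^\circ$ is a polynomial, which forces $b^\circ=0$.
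\end{proof}

\section{Kernel-based approximation of eigenfunctions}
\label{sec:Rates}

This section is devoted to the following result.

\begin{theorem}\label{thm:main}
Let $\psi$ be a bound state of \eqref{eq:H} that is nonzero at some simple coalescence point. As $M\to\infty$, the following holds:
\begin{enumerate}[label=(\roman*), itemsep=0ex, topsep=1ex]
\item For every fixed $\vs>0$, we have $\E(M,\vs)=M^{-1+o(1)}$.
\item If $N\ge2$, then $\inf_\vs\E(M,\vs)\ge c\,M^{-1}(\log M)^{-5/2}$. Hence $\inf_\vs\E(M,\vs)=M^{-1+o(1)}$.
\item If $N=1$, then $\inf_\vs\E(M,\vs)=M^{-2+o(1)}$.
\item For each $A>0$, every expansion \eqref{eq:expansion} of any bandwidth with $\sum_m|u_m|\le M^A$ satisfies $\norm{\psi-f}_{H^1}^2\ge c_A\,M^{-1/N}(\log M)^{-4}$.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

A Gaussian times a sum of $M$ exponentials cannot have roughly constant modulus on much more than $M$ cells of the width of the Gaussian. The next lemma makes this precise.

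\begin{lemma}\label{lem:rank}
For every $\kappa\ge1$, there is $c=c(d,\kappa)>0$ with the following property. Let $Q\subset\R^d$ be an axis-parallel box with sides $\rho_i$, let $g$ be measurable with $a\le|g|\le\kappa a$ on $Q$, and let
\[
 f(x)=\exp\Big(-\sum_{i=1}^d\frac{x_i^2}{2\sigma_i^2}\Big)\sum_{m=1}^Mu_m e^{z_m\cdot x},\qquad u_m\in\C,\ z_m\in\C^d.
\]
If $M\le c\prod_i\max\{1,\rho_i/\sigma_i\}$, then $\int_Q|g-f|^2\ge c\,a^2|Q|$.
\end{lemma}

\begin{proof}
Translating and scaling, we may assume that $\sigma_i=1$ and $Q=\prod_i[0,\rho_i]$. Choose $L\ge1$ with $\kappa\sum_{j\in\Z^d\setminus\{0\}}e^{-L^2|j|^2/8}\le\frac12$. Set $\ell_i=\min\{L,\rho_i\}$, $n_i=\lfloor\rho_i/\ell_i\rfloor$, $n=\prod_in_i$, and $Y=\prod_i[0,\ell_i)$. Then $n|Y|\ge2^{-d}|Q|$ and $n\ge(2L)^{-d}\prod_i\max\{1,\rho_i\}$, so that $M\le n/2$ if $c$ is small. For a function $v$ and $y\in Y$, define the $n\times n$ matrix
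\[
 [A_v(y)]_{jk}=v\Big(y+\frac L2(j+k)\Big)\,e^{-L^2|j-k|^2/8},\qquad j,k\in\prod_i\{0,\dots,n_i-1\}.
\]
The identity $|s+t|^2+|s-t|^2=2|s|^2+2|t|^2$, applied to $s=y+Lj$ and $t=y+Lk$, shows that each term of $f$ contributes a matrix of rank at most one. Thus $A_f(y)$ has rank at most $M$. The diagonal entries of $A_g(y)$ have modulus at least $a$, and its off-diagonal part has norm at most $a/2$ by Schur's test. All its singular values are therefore at least $a/2$, and the Eckart--Young theorem gives $\norm{A_{g-f}(y)}_F^2\ge na^2/8$. For fixed $j-k$, the boxes $Y+\frac L2(j+k)$ are disjoint subsets of $Q$. Hence
\[
 \frac{n|Y|a^2}8\le\int_Y\norm{A_{g-f}(y)}_F^2\,\mathrm{d}y\le\frac32\int_Q|g-f|^2.\qedhere
\]
\end{proof}

The form of $f$ is preserved by Fourier transforms in any subset of the variables. We apply the lemma in the frequency variables across the cusp and in the position variables along it.

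\begin{proposition}\label{prop:lower}
Let $\varphi$ have a cusp of order $\beta$, let $M$ be sufficiently large, and set $\lambda_M=(\log M)^{-3p/2-1}$. For every $\vs>0$ and $f\in\Sigma_M^\vs$, with $c$ independent of $\vs$ and $f$:
\begin{enumerate}[label=(\roman*), itemsep=0ex, topsep=1ex]
\item If $d\ge6$, then $\norm{\varphi-f}_w^2\ge c\,\lambda_MM^{-p}$.
\item If $d=3$, then $\norm{\varphi-f}_w^2\ge c\,\lambda_MM^{-p}\max\{\min\{\vs,1\}^3,M^{-1}\}^p$.
\item If $\sum_m|u_m|\le e^B$ with $\log M\le B\le M$, then $\norm{\varphi-f}_w^2\ge c\,\lambda_M(B^{3/2}M^{3/d})^{-p}$.
\end{enumerate}
\end{proposition}

The details are given in Appendix~\ref{sec:Proofs}. The difference between the first two cases has a simple cause. Shrinking the bandwidth saves a factor $\vs^3$ in resolving the cusp, but costs a factor $\vs^{3-d}$ in covering the set on which the cusp lies.

\subsection{Choice of the centers}

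We now set $\vs=1$ and look for real centers whose span nearly contains many wave packets $e_\xi(x)=e^{i\xi\cdot x-|x|^2/2}$ at once. An \emph{$r$-cube} is a set $r(j+[0,1)^d)$ with $j\in\Z^d$.

\begin{definition}
Let $n\ge2$. A set $\ZZ\subset(-\sqrt n,\sqrt n)^d$ is \emph{$n$-admissible} if it has at most $n$ elements and, for every $r\ge1$, meets at most $2^d+n/r^2$ of the $r$-cubes.
\end{definition}

\begin{theorem}\label{thm:packets}
Let $\eps,A>0$. For every $n$-admissible set $\ZZ$, there are at most $C(d,\eps,A)\,n^{1+\eps}$ points $x_m\in\R^d$ such that each $e_\xi$, $\xi\in\ZZ$, is within $H^1$ distance $n^{-A}$ of the complex span of the functions $k_1(x_m,\cdot)$.
\end{theorem}

Up to a factor, $e_\xi$ is the kernel function with the imaginary center $i\xi$. We pass one curve through all of these centers and reach them by analytic continuation from a real arc. A polynomial $\gamma\colon\C\to\C^d$ is called \emph{real} if its coefficients are real. We write $\norm{\gamma}_\infty$ for its maximum modulus on the closed unit disk and
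\[
 [\gamma]=\sup_{|t|,|t'|\le1}\frac{|\gamma(t)-\gamma(t')|}{|t-t'|^{1/2}}.
\]
Bernstein's inequality gives $|\gamma(t)-\gamma(t')|\le\norm{\gamma}_\infty\min\{2,|t-t'|\deg\gamma\}$, so that
\begin{equation}\label{eq:Bernstein}
 [\gamma]^2\le2\norm{\gamma}_\infty^2\deg\gamma.
\end{equation}

\begin{lemma}\label{lem:curve}
Let $\eps\in(0,1]$ and let $\ZZ$ be $n$-admissible. There are a number $\Lambda$ with $n+1\le\Lambda\le C(d,\eps)\,n^{1+4\eps}$ and a real polynomial $\gamma$ with $[\gamma]^2\le\Lambda$ that takes each value $i\xi$, $\xi\in\ZZ$, on the circle $|t|=1-1/\Lambda$.
\end{lemma}

The curve is constructed in Appendix~\ref{sec:Proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:packets}]
Take $\gamma$ from Lemma~\ref{lem:curve}, choose any distinct $t_1,\dots,t_M\in[-\frac12,\frac12]$, and set $x_m=\gamma(t_m)$. The feature map $\phi(z)=\exp(-\frac12(x-z)\cdot(x-z))$ is an entire function of $z\in\C^d$ with values in $H^1$, and
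\[
 \norm{\phi(z)}_{H^1}^2=\pi^{d/2}\big(1+\tfrac d2+|\im z|^2\big)\,e^{|\im z|^2},\qquad \phi(i\xi)=e^{|\xi|^2/2}e_\xi.
\]
On the unit circle, $\frac12|\im\gamma|^2$ is a real trigonometric polynomial and hence the real part of a polynomial $P$. Define $F(t)=e^{-P(t)}\phi(\gamma(t))$. Since $\gamma(0)$ is real, $|\im\gamma|^2\le\Lambda$ on the disk. Thus $\norm{F(t)}_{H^1}\le C\sqrt\Lambda$ for $|t|=1$.

Fix $\tau$ with $|\tau|=1-1/\Lambda$ and $\gamma(\tau)=i\xi$. Both $\re P$ and $\im\gamma$ are harmonic, so the Poisson formula yields
\[
 \re P(\tau)-\frac{|\xi|^2}2
 =\frac12\int_{|t|=1}|\im\gamma(t)-\xi|^2\,\frac{1-|\tau|^2}{|t-\tau|^2}\,\frac{|\mathrm{d}t|}{2\pi}
 \le\int_{|t|=1}\frac1{|t-\tau|}\,\frac{|\mathrm{d}t|}{2\pi}\le C\log\Lambda.
\]
Consequently, $e_\xi$ is a multiple of $F(\tau)$ by a factor of modulus at most $\Lambda^C$.

Let $\mathcal B(t)=\prod_m(t-t_m)/(1-t_mt)$. By the residue theorem,
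\[
 F(\tau)+\sum_{m=1}^M\frac{\mathcal B(\tau)F(t_m)}{\mathcal B'(t_m)(t_m-\tau)}
 =\frac1{2\pi i}\oint_{|t|=1}\frac{\mathcal B(\tau)F(t)}{\mathcal B(t)(t-\tau)}\,\mathrm{d}t.
\]
Each $F(t_m)$ is a multiple of $k_1(x_m,\cdot)$, and the right-hand side has norm at most $C\Lambda^{3/2}|\mathcal B(\tau)|$. Moreover,
\[
 1-\Big|\frac{\tau-t_m}{1-t_m\tau}\Big|^2=\frac{(1-t_m^2)(1-|\tau|^2)}{|1-t_m\tau|^2}\ge\frac1{3\Lambda},
\]
so that $|\mathcal B(\tau)|\le e^{-M/(6\Lambda)}$. The distance from $e_\xi$ to the span is therefore at most $C\Lambda^Ce^{-M/(6\Lambda)}$. It remains to take $M=\lceil C\Lambda\log\Lambda\rceil$ with a large constant and to rename $\eps$.
\end{proof}

Expanding in a Fourier series, we obtain an estimate for compactly supported functions, which is also proved in Appendix~\ref{sec:Proofs}.

\begin{corollary}\label{cor:window}
Let $G\in H^1$ be real and supported in $[-1,1]^d$, let $0<h\le1$, and let $\ZZ\subset h\Z^d$ be $n$-admissible. For all $\eps,A>0$, there is an expansion $f$ of bandwidth one with at most $Cn^{1+\eps}$ terms such that
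\[
 \norm{e_0G-f}_{H^1}^2\le Ch^d\sum_{\xi\in h\Z^d\setminus\ZZ}\jp{\xi}^2|\widehat G(\xi)|^2+C\big(e^{-1/h^2}+n^{-A}\big)\norm{G}_{H^1}^2,
\]
where $C=C(d,\eps,A)$.
\end{corollary}

\subsection{Upper bounds}

It is not enough to know that a bound state has few large Fourier coefficients. Admissibility requires them to be clustered at every scale. The Coulomb interaction provides the factor $r^{-2}$ that we need.

\begin{lemma}\label{lem:cluster}
Let $\psi$ be a bound state, or a dilation of one. Then $U=\jp{\cdot}^{-d-8}*|\widehat\psi|$ is bounded, and for $\eps>0$ and $1\le r\le R$,
\[
 \sum_{Q}\ \sup_{\xi\in Q,\ r\le|\xi|\le R}\jp{\xi}\,U(\xi)\le C_\eps\,R^\eps r^{-2},
\]
where $Q$ runs over the $r$-cubes and an empty supremum is zero.
\end{lemma}

See Appendix~\ref{sec:Proofs} for the proof. From now on, $\chi\ge0$ denotes a smooth function supported in $[-\frac34,\frac34]^d$ with $\sum_{j\in\Z^d}\chi(\cdot-j)=1$.

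\begin{proposition}\label{prop:many}
For every bound state and every fixed $\vs>0$, we have $\E(M,\vs)\le M^{-1+o(1)}$.
\end{proposition}

\begin{proof}
After a dilation, $\vs=1$. Let $R$ be large and $h=1/\log R$. By the exponential decay, the sum of the pieces $\chi(\cdot-j)\psi$ with $|j|\le C\log R$ differs from $\psi$ by at most $1/R$ in $H^1$. The $j$th piece is a translate of $e_0G_j$, where $G_j(x)=\chi(x)e^{|x|^2/2}\psi(x+j)$. Uniformly in $j$, we have $\norm{G_j}_{H^2}\le C$ and $|\widehat G_j|\le CU$. Define
\[
 \ZZ=\big\{\xi\in h\Z^d:\ |\xi|<R,\ \jp{\xi}U(\xi)\ge R^{-2}\big\}.
\]
The ball $|\xi|<r$ meets $2^d$ of the $r$-cubes. By Lemma~\ref{lem:cluster}, $\ZZ$ meets at most $CR^{2+\eps}r^{-2}$ others. In particular, it has at most $Ch^{-d}R^{2+\eps}$ elements, and it is $n$-admissible with $n=CR^{2+2\eps}$. The lemma with $r=1$ gives
\[
 h^d\sum_{\xi\notin\ZZ,\,|\xi|<R}\jp{\xi}^2|\widehat G_j(\xi)|^2\le CR^{-2}h^d\sum_{|\xi|<R}\jp{\xi}U(\xi)\le CR^{-2+\eps},
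\]
where the sums are over $h\Z^d$. By Parseval's identity, the frequencies $|\xi|\ge R$ contribute at most $CR^{-2}\norm{G_j}_{H^2}^2$. We apply Corollary~\ref{cor:window} to each of the $O(\log^dR)$ pieces. This yields a squared error of at most $CR^{-2+\eps}\log^{2d}R$ with at most $CR^{(2+2\eps)(1+\eps)}\log^dR$ centers. Since $\eps$ is arbitrary, the claim follows.
\end{proof}

In three dimensions, the cusps are isolated, and we can track the dependence on the bandwidth.

\begin{proposition}\label{prop:one}
Let $d=3$ and $\varphi=\varphi_0+\sum_{j=1}^J|x-y_j|\,b_j$ with distinct points $y_j$ and real functions $b_j\in C_c^\infty$. Assume that $b_j=O(|x-y_j|^{\beta-1})$ for all $j$ and that $\varphi$ has a cusp of order $\beta$ at $y_1$. Assume further that $\varphi_0$ is smooth and that, with one constant $C$ for all $\alpha$ and $\rho$,
\[
 |\partial^\alpha\varphi_0(x)|\le C_\alpha e^{C|x|},\qquad
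 \int_{|x|>\rho}\big(\varphi^2+|\nabla\varphi|^2\big)\,w\le Ce^{-\rho/C}.
\]
Then, for fixed $\vs_0>0$ and $0\le s<\frac13$,
\[
 \E(M,\vs_0M^{-s})=M^{-p(1+3s)+o(1)},\qquad \inf_{\vs>0}\E(M,\vs)=M^{-2p+o(1)}.
\]
\end{proposition}

The proof, given in Appendix~\ref{sec:Proofs}, spends a few centers on each cell of side $\vs$ and many on the cells that contain a cusp.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The state has a cusp with $\beta=p=1$. Parts (i) and (ii) follow from Propositions~\ref{prop:lower} and \ref{prop:many}. Part (iv) is Proposition~\ref{prop:lower}(iii) with $B=(A+1)\log M$. For (iii), Theorem~\ref{thm:FHHS} and a cutoff at each nucleus give the decomposition in Proposition~\ref{prop:one}. Every derivative of $\varphi_0$ is bounded by interior elliptic regularity, because every derivative of $W$ is bounded outside a neighborhood of the nuclei.
\end{proof}

\begin{remark}
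Imposing the Pauli principle does not affect the exponents. The kernel is invariant under permutations of the electrons, so antisymmetrization over a group of permutations maps $\Sigma_M^\vs$ into $\Sigma_{N!M}^\vs$. It does not increase the distance to a state with that antisymmetry.
\end{remark}

\section{Applications}
\label{sec:Applications}

\subsection{Ground state energies}

Suppose that the bottom $E_0$ of the spectrum of $\mathcal H$ on $L^2(\R^d)$ is a discrete eigenvalue. It is then simple, and the normalized ground state $\psi_0$ is continuous and, by Harnack's inequality for Kato class potentials \cite{AS82}, positive everywhere. Theorem~\ref{thm:main} thus applies without a further hypothesis.

\begin{corollary}\label{cor:energy}
Under this assumption,
\[
 \inf_{\vs>0}\ \inf_{0\ne f\in\Sigma_M^\vs}\frac{\langle\mathcal Hf,f\rangle}{\norm{f}_{L^2}^2}-E_0=
 \begin{cases}M^{-2+o(1)},&N=1,\\ M^{-1+o(1)},&N\ge2.\end{cases}
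\]
For each fixed bandwidth, the inner infimum exceeds $E_0$ by $M^{-1+o(1)}$.
\end{corollary}

\begin{proof}
Write $f=\alpha\psi_0+g$ with $g\perp\psi_0$. By Hardy's inequality and the spectral gap, $\langle(\mathcal H-E_0)f,f\rangle$ is comparable to $\norm{g}_{H^1}^2$. If $f$ is close to $\psi_0$, then $\norm{f}_{L^2}\ge\frac12$ and $\norm{g}_{H^1}\le C\norm{f-\psi_0}_{H^1}$, which gives the upper bounds. Conversely, let $\norm{f}_{L^2}=1$. Either $\norm{g}_{L^2}^2\ge\frac34$, or $|\alpha|\ge\frac12$ and $\E(M,\vs)\le\norm{f/\alpha-\psi_0}_{H^1}^2\le4\norm{g}_{H^1}^2$.
\end{proof}

\begin{example}
The optimal exponent is $2$ for $\mathrm H$ and $\mathrm H_2^+$, and it is $1$ for $\mathrm{He}$ and $\mathrm H_2$. These bounds concern the energy of the computed function. They do not restrict the collocation eigenvalue of \cite{KNH20}, which is not a Rayleigh quotient of $\mathcal H$. \exampleSymbol
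\end{example}

\subsection{Drift-diffusion formulation of the hydrogen atom}

For hydrogen, $\psi_0=\pi^{-1/2}e^{-|x|}$. The second approach in \cite{KNH20} approximates the eigenfunctions $\varphi=\psi/\psi_0$ of the Kolmogorov backward operator $\mathcal L=\frac12\Delta-\frac x{|x|}\cdot\nabla$, whose invariant density is $w=\psi_0^2$. Since $|\nabla\log\psi_0|=1$, the error $\norm{\varphi-f}_w$ is comparable to $\norm{\psi-\psi_0f}_{H^1}$. The two formulations can therefore be compared directly.

\begin{example}
Consider a state $\psi=Y(x)\,u(|x|)$ with principal quantum number $n$, where $Y$ is a real harmonic polynomial that is homogeneous of degree $\ell$, and $u(r)$ is a polynomial times $e^{-r/n}$ with $u(0)=1$. Then $\psi/\psi_0$ is a multiple of $Y(x)\,v(|x|)$ with $v(r)=u(r)e^r$. Splitting $u$ and $v$ into even and odd parts shows that Proposition~\ref{prop:one} applies. The order of the cusp is $\ell$ plus the smallest odd exponent in the respective Taylor series.

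The radial equation gives $u'(0)=-1/(\ell+1)$ and $v'(0)=\ell/(\ell+1)$. Hence $\beta=\ell+1$ for $\psi$, and also for $\psi/\psi_0$ if $\ell\ge1$. If $\ell=0$ and $n\ge2$, then $-\frac12v''-v'/r+v'=\lambda v$ with $\lambda=E-E_0>0$, so that
\[
 v(r)=1-\frac\lambda3\,r^2-\frac\lambda9\,r^3+O(r^4)
\]
and $\beta=3$. The resulting exponents are shown in Table~\ref{tab:Hydrogen}. The ground state is omitted since the transformation presupposes it. \exampleSymbol
\end{example}

\begin{table}[tb]
\centering
\caption{Exponents $q$ such that the best squared error is $M^{-q+o(1)}$ for excited states of hydrogen.}
\begin{tabular}{l|cc|cc}
\hline
 & \multicolumn{2}{c|}{Schrödinger operator} & \multicolumn{2}{c}{Kolmogorov backward operator} \\
 & fixed $\vs$ & optimal $\vs$ & fixed $\vs$ & optimal $\vs$ \\
\hline
$\ell=0$ & $1$ & $2$ & $7/3$ & $14/3$ \\
$\ell\ge1$ & $1+2\ell/3$ & $2+4\ell/3$ & $1+2\ell/3$ & $2+4\ell/3$ \\
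\hline
\end{tabular}
\label{tab:Hydrogen}
\end{table}

\section{Conclusion}
\label{sec:Conclusion}

For bound states that are nonzero at a simple coalescence point, we found the exact exponent of best approximation by a single Gaussian kernel. It equals two for one electron and one for any larger number. The hope expressed in \cite{KNH20} that kernel expansions avoid the curse of dimensionality is thus justified at the level of exponents. Theorem~\ref{thm:main}(iv) shows that this cannot be achieved with polynomially bounded coefficients.

We have not determined the factors $M^{o(1)}$ or the growth of the constants with $N$. It is also open whether the centers can be found efficiently, and which exponents the drift-diffusion formulation yields for more than one electron.

\appendix

\section{Proofs}
\label{sec:Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
There is a cube near the cusp on which $\varphi$ is continuous and nonzero. Applied to this cube, Lemma~\ref{lem:rank} gives $\norm{\varphi-f}_w^2\ge c$ whenever $\vs\le c_0M^{-1/d}$, for some $c_0>0$. We may therefore assume that $\vs>c_0M^{-1/d}$.

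\emph{Localization.} We work in the coordinates of the cusp, in which the kernel has the same form. Choose a cube $Q''\subset\R^{d-3}$ around zero and a cutoff $\theta(x')$, equal to one for $|x'|\le r_0$, such that $\varphi=a+|x'|b$ near $\operatorname{supp}\theta\times Q''$. For $d=3$, the variable $x''$ is absent. Let
\[
 \omega(x')=e^{-|x'|^2/(2\tau^2)},\qquad \tau^{-2}=\Gamma\log M,
\]
with a large constant $\Gamma$. On $\Omega=\R^3\times Q''$, we have $\omega^2+|\nabla\omega|^2\le C\tau^{-2}e^{-|x'|^2/(4\tau^2)}w$. Writing $\theta\varphi-f=(\varphi-f)-(1-\theta)\varphi$ and choosing $\Gamma r_0^2/4\ge6p+1$, we obtain
\begin{equation}\label{eq:local}
 \int_\Omega|\nabla_{x'}(\omega\theta\varphi-\omega f)|^2\le C\tau^{-2}\big(\norm{\varphi-f}_w^2+M^{-6p-1}\big).
\end{equation}
Let $g$ and $\widetilde f$ be the Fourier transforms of $\omega\theta\varphi$ and $\omega f$ with respect to $x'$. By Lemma~\ref{lem:Fourier},
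\[
 g(\xi,x'')=H(\xi,x'')+O\big(\tau^{-C}|\xi|^{-4-\beta}\big),
\]
where $H$ is independent of $M$, continuous for $\xi\ne0$, and homogeneous of degree $-3-\beta$ in $\xi$, with $H(\cdot,0)\not\equiv0$. After shrinking $Q''$, we find a closed cube $Q'\not\ni0$ such that $H\ne0$ on $Q'\times Q''$. For large $M$ and $M^{1/d}\le R\le M^2$, the function $|g|$ is then comparable to $R^{-3-\beta}$ on $Q_R=RQ'\times Q''$. Suppose that, for such an $R$,
\begin{equation}\label{eq:goal}
 \int_{Q_R}|g-\widetilde f|^2\ge c\,R^{-3-2\beta}.
\end{equation}
By Plancherel's theorem, the left-hand side of \eqref{eq:local} is at least $cR^{-1-2\beta}=cR^{-3p}$. Hence
\begin{equation}\label{eq:conclusion}
 \norm{\varphi-f}_w^2\ge c\,\tau^2R^{-3p}.
\end{equation}

\emph{Choice of $R$.} In the variable $x'$, each term of $\omega f$ is a Gaussian of bandwidth
\[
 \vs'=(\vs^{-2}+\tau^{-2})^{-1/2}\ge\tau\min\{\vs,1\}/\sqrt2.
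\]
Thus $\widetilde f$ has the form in Lemma~\ref{lem:rank}, with $\sigma_i=1/\vs'$ for $i\le3$ and $\sigma_i=\vs$ for $i>3$. For the box $Q_R$, the product in that lemma is at least
\[
 c\,(R\vs')^3\min\{\vs,1\}^{3-d}\ge c\,(R\tau)^3\min\{\vs,1\}^{6-d}.
\]
With a large constant $C_1$, we therefore get \eqref{eq:goal} for $R=C_1M^{1/3}/\tau$ if $d\ge6$, and for $R=C_1M^{1/3}/(\tau\min\{\vs,1\})$ if $d=3$. Inserting these values into \eqref{eq:conclusion} proves (i) and (ii), where for (ii) we recall that $\vs^3>c_0^3/M$.

For (iii), we take $R=C_1\sqrt B\,M^{1/d}/\tau$. Then $R\vs'\ge cC_1\sqrt B$, and on $Q_R$,
\[
 |\widetilde f|\le Ce^Be^{-\vs'^2|\xi|^2/2}\le Ce^{B-cC_1^2B}.
\]
Since $R\le M^2\le e^{2B}$, this is at most $|g|/2$ if $C_1$ is large. Again, \eqref{eq:goal} and \eqref{eq:conclusion} follow.
\end{proof}

The curve is assembled from polynomials that are nearly constant on short arcs around the roots of unity.

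\begin{lemma}\label{lem:flat}
Let $D\ge2$ and $L\ge1$ be integers, and let $v_j\in\C^d$, $j\in\Z/D\Z$, satisfy $v_{-j}=\overline{v_j}$ and $|v_j|\le V$. There is a real polynomial $q$ of degree less than $DL$ with $\norm{q}_\infty\le C2^LV\log D$ and
\[
 \big|q\big(e^{i(2\pi j+\vartheta)/D}\big)-v_j\big|\le2\sqrt D\,V|\vartheta|^L\qquad\text{for }|\vartheta|\le\tfrac12.
\]
\end{lemma}

\begin{proof}
Write $v_j=\sum_{a=0}^{D-1}c_ae^{2\pi ija/D}$. The vectors $c_a$ are real, and $\sum_a|c_a|\le\sqrt DV$ by Parseval's identity. Define
\[
 q(t)=\sum_{l=0}^{L-1}(t^D-1)^l\sum_{a=0}^{D-1}\binom{-a/D}{l}c_at^a.
\]
For fixed $l$, the numbers $(-1)^l\binom{-a/D}l$ lie in $[0,1]$ and are nondecreasing in $a$. At $t=e^{i(2\pi j+\vartheta)/D}$, the full binomial series in $l$ sums to $e^{-i\vartheta a/D}$, so that the untruncated expression equals $v_j$. The omitted terms are bounded by $\sqrt DV\sum_{l\ge L}|\vartheta|^l$. For $|t|=1$, every partial sum of $\sum_ac_at^a$ has modulus at most
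\[
 \frac VD\sum_{j=0}^{D-1}\min\Big\{D,\frac2{|1-te^{-2\pi ij/D}|}\Big\}\le CV\log D.
\]
By summation by parts, the inner sums in $q$ obey the same bound up to a factor of two. Finally, $|t^D-1|\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
We may assume that $\ZZ$ is nonempty. Constants depend only on $d$ and $\eps$. Set $K=\lceil1/\eps\rceil$, $r_1=\lceil n^{1/(2K)}\rceil$, and $r_k=r_1^k$. Then $\sqrt n\le r_K\le2^K\sqrt n$ and $r_1^2\le4n^\eps$, and the grids of $r_k$-cubes are nested. For $0\le k\le K$, let $c_k(\xi)$ be the lower corner of the $r_k$-cube containing $\xi$, and let $c_{K+1}(\xi)=0$. The increment $v_k(\xi)=c_k(\xi)-c_{k+1}(\xi)$ depends only on this cube, and for $\xi\in\ZZ$,
\[
 |v_k(\xi)|\le\sqrt d\,r_1r_k,\qquad \Big|\xi-\sum_{k=0}^Kv_k(\xi)\Big|\le\sqrt d.
\]

\emph{Grouping.} The groups of level zero are the singletons in $\ZZ$. For $k\ge1$, we collect the groups of level $k-1$ within each $r_k$-cube into as few batches of at most $r_1^2$ groups as possible. The union of a batch is a group of level $k$, and the members of the batch are its children. The number $s_k$ of groups of level $k$ satisfies $s_0\le n$ and
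\[
 s_k\le s_{k-1}/r_1^2+2^d+n/r_k^2.
\]
Thus $s_Kr_K^2\le n+\sum_{k=1}^K(2^dr_k^2+n)\le Cn$, and $s_K\le C$.

\emph{Angles.} Let $S=\lceil4\pi\cdot4^{1/\eps}\rceil$ and $D_k=3s_K(Sr_1^2)^{K-k}$, so that $D_k\le Cn/r_k^2$. The $j$th group of level $K$ receives the angle $j/D_K$, where $1\le j\le s_K$. The $j$th child of a group of level $k$ with angle $\theta$ receives the angle $\theta+j/D_{k-1}$, which exceeds $\theta$ by at most $1/(SD_k)$. By induction, the angles of level $k$ are distinct multiples of $1/D_k$. If $\xi$ belongs to a group of level $k$ with angle $\theta$, then the angle $\theta_\xi$ of $\{\xi\}$ satisfies
\begin{equation}\label{eq:angles}
 0\le\theta_\xi-\theta\le\sum_{l=1}^k\frac1{SD_l}\le\frac2{SD_k}.
\end{equation}
In particular, all angles lie in $(0,\frac12)$. Put $\zeta_\xi=e^{2\pi i\theta_\xi}$.

\emph{Approximate interpolation.} For each $k$, we apply Lemma~\ref{lem:flat} with $D=D_k$ and $L=\lceil\eps\log_2n\rceil$. For a group of level $k$ with angle $\theta$ and increment $v_k$, we prescribe the values $\pm iv_k$ at $e^{\pm2\pi i\theta}$. The remaining values are zero. Let $q_k$ be the resulting polynomial. By \eqref{eq:angles}, the point $\zeta_\xi$ corresponds to $|\vartheta|\le4\pi/S$, so that $|\vartheta|^L\le n^{-2}$ and
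\[
 |q_k(\zeta_\xi)-iv_k(\xi)|\le C\sqrt{D_k}\,r_1r_k\,n^{-2}\le C.
\]
By \eqref{eq:Bernstein},
\[
 [q_k]^2\le CD_kL\,4^Lr_1^2r_k^2\log^2D_k\le Cn^{1+4\eps}.
\]
The real polynomial $\gamma_0=\sum_kq_k$ thus satisfies $[\gamma_0]^2\le Cn^{1+4\eps}$ and $|\gamma_0(\zeta_\xi)-i\xi|\le C$ for all $\xi\in\ZZ$.

\emph{Correction.} Let $\Lambda\ge\max\{[\gamma_0]^2,D_0,n+1\}$ and $\rho=1-1/\Lambda$. The residuals $\delta_\xi=i\xi-\gamma_0(\rho\zeta_\xi)$ are bounded by a constant independent of $\Lambda$. Lemma~\ref{lem:flat} with $D=D_0$ and $L=1$ provides a real polynomial $q$ of degree less than $D_0$ with $q(\zeta_\xi)=\delta_\xi$ and $\norm{q}_\infty\le C\log D_0$. Define $\gamma(t)=\gamma_0(t)+q(t/\rho)$. Then $\gamma(\rho\zeta_\xi)=i\xi$. Since $\norm{q(\cdot/\rho)}_\infty\le\rho^{-D_0}\norm{q}_\infty\le4\norm{q}_\infty$, another application of \eqref{eq:Bernstein} gives $[\gamma]^2\le Cn^{1+4\eps}$ with $C$ independent of $\Lambda$. We can therefore take for $\Lambda$ a large constant times $n^{1+4\eps}$.
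\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
The periodization of $G$ with period $2\pi/h$ has the Fourier series $(h/2\pi)^d\sum_{\xi\in h\Z^d}\widehat G(\xi)e^{i\xi\cdot x}$. The additional copies of $G$ are supported in $|x|\ge5/h$. After multiplication by $e_0$, their sum has squared $H^1$ norm at most $Ce^{-1/h^2}\norm{G}_{H^1}^2$. For a periodic function $v$, the norm $\norm{e_0v}_{H^1}$ is at most $C$ times the $H^1$ norm of $v$ over one period cell, because the periodization of $\jp{x}^2e^{-|x|^2}$ is bounded uniformly in $h$. By Parseval's identity, discarding the frequencies outside $\ZZ$ produces the first term of the estimate. What remains is a combination of at most $n$ wave packets $e_\xi$, $\xi\in\ZZ$, with coefficients bounded by $C\norm{G}_{L^2}$. We apply Theorem~\ref{thm:packets} with $A+1$ in place of $A$ and take real parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
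Up to constant factors, the terms of $W$ have the form $|\Pi x-y|^{-1}$, where $\Pi$ is the orthogonal projection onto a three-dimensional subspace $V$ and $y\in V$. Dilations preserve this structure. Multiplication by such a term acts on Fourier transforms as convolution with the measure $(2\pi^2)^{-1}e^{-ik\cdot y}|k|^{-2}\,\mathrm{d}k$ on $V$.

\emph{Barron regularity.} We first reprove the result of \cite{Yse25} that
\begin{equation}\label{eq:Barron}
 \norm{\psi}_{(s)}:=\int\jp{\xi}^s|\widehat\psi(\xi)|\,\mathrm{d}\xi<\infty\qquad\text{for }0\le s<1.
\end{equation}
We have $\psi=\mathcal S\psi$ with $\mathcal S=(1-\Delta)^{-1}(1+2E-2W)$, which maps $H^1$ to $H^2$ by Hardy's inequality. By rearrangement,
\[
 \sup_\eta\int_V\jp{\eta+k}^{s-2}|k|^{-2}\,\mathrm{d}k\le\int_V\jp{k}^{s-2}|k|^{-2}\,\mathrm{d}k<\infty.
\]
Hence $\norm{\mathcal Sv}_{(s)}\le C_s\norm{v}_{(0)}$ for Schwartz functions. By density, this bound and the convolution formula extend to $X=\{v\in H^1:\norm{v}_{(0)}<\infty\}$. If $P$ is the projection onto sufficiently high frequencies, then $P\mathcal S$ has norm at most $\frac12$ on both $H^1$ and $X$. Therefore $\psi=\sum_{j\ge0}(P\mathcal S)^j(I-P)\psi$. The band-limited function $(I-P)\psi$ lies in $X$, and hence so does $\psi$. Using $\psi=\mathcal S\psi$ once more proves \eqref{eq:Barron}. In particular, $U$ is bounded.

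\emph{A majorant.} Let $\nu$ be the sum of the Dirac mass at zero and the measures $|k|^{-2}\,\mathrm{d}k$ on the subspaces $V$. Then $|\widehat\psi|\le C\jp{\cdot}^{-2}(\nu*|\widehat\psi|)$. We use
\begin{gather*}
 \jp{\eta}^{-2}\le2\jp{\xi}^{-2}\jp{\xi-\eta}^2,\qquad
 \jp{\zeta}^{-d-6}\le\jp{\Pi\zeta}^{-4}\jp{\Pi^\perp\zeta}^{-d-2},\\
 \int_V\jp{\Pi\zeta-k}^{-4}|k|^{-2}\,\mathrm{d}k\le C\jp{\Pi\zeta}^{-2},
\end{gather*}
where $\Pi^\perp=I-\Pi$, to obtain
\begin{equation}\label{eq:majorant}
 \jp{\xi}U(\xi)\le C\sum_\Pi\int\jp{\xi}^{-1}m_\Pi(\xi-\eta)\,|\widehat\psi(\eta)|\,\mathrm{d}\eta,\qquad
 m_\Pi(\zeta)=\jp{\Pi\zeta}^{-2}\jp{\Pi^\perp\zeta}^{-d-2}.
\end{equation}

\emph{Summation over cubes.} Fix $\Pi$ and $\eta$, let $r\le|\xi|\le R$, and write $\zeta=\xi-\eta$. The points with $|\zeta|\le r/2$ lie in a bounded number of $r$-cubes and exist only if $|\eta|\ge r/2$. Their contribution to the sum of the suprema of $\jp{\xi}^{-1}m_\Pi(\zeta)$ is at most
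\[
 C/r\le Cr^{-2}\min\{\jp{\eta},R\}\le Cr^{-2}R^\eps\jp{\eta}^{1-\eps},
\]
where we assume without loss of generality that $\eps<1$. If $|\zeta|>r/2$, then $|\Pi\zeta|\ge r/4$ or $|\Pi^\perp\zeta|\ge r/4$. In both cases,
\[
 \jp{\xi}^{-1}m_\Pi(\zeta)\le C(r+|\Pi\xi|)^{-1}(r+|\Pi\zeta|)^{-2}(1+|\Pi^\perp\zeta|/r)^{-d}.
\]
The right-hand side varies by a bounded factor on each $r$-cube. The sum of its suprema is therefore at most $Cr^{-d}$ times its integral over $|\xi|\le CR$. Integrating over $V^\perp$ and using $ab^2\le a^3+b^3$, we bound this by
\[
 Cr^{-3}\int_{k\in V,\,|k|\le CR}\big[(r+|k|)^{-3}+(r+|k-\Pi\eta|)^{-3}\big]\,\mathrm{d}k\le Cr^{-3}\log(eR).
\]
Inserting both bounds into \eqref{eq:majorant} and applying \eqref{eq:Barron} with $s=1-\eps$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The lower bounds are Proposition~\ref{prop:lower}(ii). The upper bound for the infimum follows from the first statement by letting $s\to\frac13$. Thus let $\vs=\vs_0M^{-s}$, fix $\eps>0$ with $3s+8\eps<1$, and set $h=1/\log M$. We decompose $\varphi$ into the pieces
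\[
 \chi\Big(\frac x\vs-i\Big)\varphi_0\quad\text{for }|\vs i|\le C_1\log M,\qquad
 \chi\Big(\frac{x-y_j}\vs-i\Big)|x-y_j|\,b_j\quad\text{for all }i,j,
\]
where $i\in\Z^3$. At most $CM^{3s}\log^3M$ pieces are nonzero. The remainder is $\varphi$ times a cutoff that is supported in $|x|\ge C_1\log M-C$ and has gradient $O(1/\vs)$. Its squared $w$-norm is at most $M^{-2p}$ if $C_1$ is large.

We translate each piece to the center of its cutoff, rescale by $\vs$, and write the result as $e_0G$. Undoing the scaling multiplies squared $H^1$ errors by at most $C\vs$, and $\norm{\cdot}_w\le C\norm{\cdot}_{H^1}$. We apply Corollary~\ref{cor:window} with $\ZZ=h\Z^3\cap(-R,R)^3$, which is $n$-admissible for $n=64(R/h)^3$ and $R\ge1$.

The $J$ pieces of the second kind with $i=0$ are called central. On the support of the other pieces of this kind, $|x-y_j|\ge\vs/4$. Every noncentral piece therefore satisfies $\norm{G}_{C^k}\le C_kM^C$ with $C$ independent of $k$. We choose $R=M^\eps$. Such a piece then needs at most $CM^{7\eps}$ centers, and for any prescribed $A$, its error is $O(M^{-A})$. Together, these pieces use $o(M)$ centers.

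For a central piece, $G=\vs^\beta|x|\,\widetilde b$, where
\[
 \widetilde b(x)=\vs^{1-\beta}\,b_j(y_j+\vs x)\,\chi(x)\,e^{|x|^2/2}
\]
is $O(|x|^{\beta-1})$ and bounded in every $C^k$ norm, uniformly in $\vs\le\vs_0$. Lemma~\ref{lem:Fourier} gives $|\widehat G|\le C\vs^\beta\jp{\xi}^{-3-\beta}$. We choose $R=M^{1/3-\eps}$, which again requires $o(M)$ centers. The sum in Corollary~\ref{cor:window} contributes at most $C\vs^{2\beta}R^{-2\beta-1}$. After undoing the scaling, the total squared error is at most
\[
 C(\vs/R)^{2\beta+1}+CM^{-2p}\le CM^{-p(1+3s)+3p\eps}.
\]
Letting $\eps\to0$ proves the claim.
\end{proof}

\end{document}
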